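\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[vlined,ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Ss}{\mathcal{S}^*}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Unif}{\mathrm{Unif}}
\newcommand{\ind}{\mathbb{I}}

\title{Sharp Rates for Bayesian Multi-Objective Bandits:\\ Logarithmic Pareto Violations \& Prior-Free Gap Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many dominated actions a Bayesian multi-objective bandit learner must play when competing Pareto sets are predictively separated. For separation $\kappa$, horizon $T$ and Pareto-set entropy at most $h$, Elahi, Kocaoglu and Ghasemi (2026) placed this Pareto-violation regret between $\Omega(\min\{T,1/\kappa\})$ and $O(\sqrt{hT/\kappa})$. We close the gap. With $K\ge6$ actions, $1\le h\le K$ and $\kappa$ below a universal constant, the minimax regret is
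\[
\Theta\Big(\min\Big\{T,\ \frac K\kappa\log\Big(1+\frac{\sqrt{h\kappa T}}{K}\Big)\Big\}\Big).
\]
It is therefore logarithmic in $T$, and it is attained by parameter-free variants of Thompson Sampling and Information-Directed Sampling. When separation decays as $t^{-\beta}$ with $\beta<1$, we replace the known rate $T^{(1+\beta)/2}$ by $(\log T)^{1/(1-\beta)}$, again with a matching lower bound. We then turn to gap-based regret. For every prior on bounded rewards, Pareto Thompson Sampling has regret $O(\sqrt{MKT\log(2d)})$, where $M$ bounds the size of the Pareto set and $d$ is the number of objectives. No information budget appears, and the dependence on $M$, $K$ and $T$ is tight for this algorithm. For Dirichlet and conditioned Gaussian priors, we also improve its Pareto-set error from $(\log T/T)^{1/4}$ to $T^{-1/2}$, a rate that is optimal already for Beta--Bernoulli rewards.
\end{abstract}

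\section{Introduction}

A treatment is judged by its efficacy and its side effects, and a recommendation by its relevance and its diversity. Multi-objective bandits model such choices by giving each action a vector of rewards \citep{drugan}. There is then usually no best action. The learner aims instead at the Pareto set, which contains the actions that cannot be improved in one objective without a loss in another.

Most regret bounds in this area weight a dominated action by its distance from the Pareto frontier \citep{drugan,xuklabjan}. That criterion can be met by optimizing a single objective \citep{xuklabjan,guanxu}, which leaves most of the frontier unknown. Other work seeks the whole Pareto set on a fixed instance, either to identify it \citep{kone,saerens} or to sample it evenly \citep{xu}. The work closest to ours is that of \citet{ekg}, who adapt the information-theoretic analysis of Thompson Sampling (TS) and Information-Directed Sampling (IDS) \citep{rvids,rvts} to Bayesian multi-objective bandits. They introduce a separation coefficient $\kappa$ and bound the expected number of dominated pulls by $O(\sqrt{H(\Ss)T/\kappa})$, where $H(\Ss)$ is the entropy of the Pareto set. Their lower bound matches this only up to horizons of order $1/\kappa$. They also bound the gap-based regret and the set-recovery error of Pareto TS through the information $\mathrm{IB}_T$ that the history carries about the full parameter.

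We keep their model and their separation assumptions and find the optimal rates. Our starting observation is that both the loss and the remaining uncertainty are controlled by one quantity, the probability that two posterior Pareto sets disagree. Each unit of regret therefore removes a fixed fraction of the remaining uncertainty. The usual Cauchy--Schwarz argument compares information gain only with the initial entropy, and so misses this effect. Our contributions are the following.

\begin{itemize}
\item Under uniform separation, we determine the minimax Pareto-violation regret up to universal constants, jointly in the horizon, the separation, the entropy and the number of actions (Theorems~\ref{thm:main} and~\ref{thm:minimax}). The IDS algorithm of \citet{ekg}, without modification, has regret $O(\log^2T)$ (Theorem~\ref{thm:ids}).
\item Under separation decaying as $t^{-\beta}$ with $\beta<1$, the optimal regret is of order $(\log T)^{1/(1-\beta)}$. For a general separation profile, sublinear regret can be guaranteed exactly when the profile is not summable (Theorems~\ref{thm:decay} and~\ref{thm:minimax}).
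\item For Pareto TS, we remove the factor $\mathrm{IB}_T$ from the gap-regret bound and prove that the remaining $\sqrt{MKT}$ is tight (Theorem~\ref{thm:gap} and Proposition~\ref{prop:gaplb}). Under a margin condition, the same run recovers the Pareto set at the optimal rate $T^{-1/2}$ (Theorem~\ref{thm:rec} and Proposition~\ref{prop:reclb}).
\end{itemize}

\section{Problem Setup and Preliminaries}

We use the model of \citet{ekg}. The action set $\cA$ has $K\ge2$ elements, and a parameter $\theta$ is drawn from a known prior $p_1$. Given $\theta$, the reward arrays $(Y_{t,a})_{a\in\cA}$ are i.i.d.\ over rounds, and $Y_{t,a}\in\mathbb R^d$ has mean $\mu_\theta(a)$. In round $t$ the learner draws $A_t$ from a distribution $\pi_t$ determined by the history $\cH_t=(A_u,Y_{u,A_u})_{u<t}$, and observes $Y_{t,A_t}$. We write $p_t$ for the posterior, and $\E_t$, $\Pp_t$ for conditioning on $\cH_t$. Logarithms are natural unless a base is shown.

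Action $b$ dominates $a$ if $\mu_\theta(b)-\mu_\theta(a)$ is nonzero and has nonnegative coordinates. The undominated actions form the Pareto set $\Ss=\Ss(\theta)$, which is nonempty. The Pareto gap is $\Delta_\theta(a)=\max_b\min_j(\mu_{\theta,j}(b)-\mu_{\theta,j}(a))\ge0$. The Pareto-violation regret and the gap-based regret are
\[
R_T=\E\sum_{t=1}^T\ind\{A_t\notin\Ss\},\qquad R_T^{\rm gap}=\E\sum_{t=1}^T\Delta_\theta(A_t).
\]
A round of \emph{Pareto TS} draws $\theta_t\sim p_t$ and plays uniformly from $S_t=\Ss(\theta_t)$.

Let $p_t(s)=\Pp_t(\Ss=s)$, and let $N$ be the number of sets with $p_1(s)>0$. Put
\[
L=\max\{2,\log_2N\}\le K,\qquad \eta=1/L,\qquad G_t=1-\sum_sp_t(s)^2 .
\]
Two independent posterior Pareto sets differ with probability $G_t$. Each $p_t(s)$ is a martingale, so $G_t$ is a supermartingale under every policy. Also $1-\max_sp_t(s)\le G_t$.

For $p_t(s)>0$, let $P^a_{t,s}$ be the law of $Y_{t,a}$ given $\cH_t$ and $\Ss=s$. At the current history, define the expected loss and the \emph{separation gain} of action $a$ by
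\[
\Delta_t(a)=\Pp_t(a\notin\Ss),\qquad
J_t(a)=\sum_{s,s'}p_t(s)p_t(s')\,\TV(P^a_{t,s},P^a_{t,s'})^2 .
\]
Let $I_t(a)$ be the mutual information between $\Ss$ and $Y_{t,a}$ under $\Pp_t$. All three quantities extend linearly to distributions on $\cA$. Lemma~1 of \citet{ekg} states that $I_t(a)\ge J_t(a)/2$.

\section{Learning to Minimize Pareto-Violation Regret at the Optimal Rate}
\label{sec:viol}

When $G_t>0$, the separation coefficient of \citet{ekg} is $\kappa_t(\cH_t)=J_t(\Unif(\cA))/G_t$. The next two assumptions are imposed for all $t\le T$ and all realizable histories with $G_t>0$.

\begin{assumption}[Uniform separation]\label{as:u}
$\kappa_t(\cH_t)\ge\kappa$ for a constant $\kappa>0$.
\end{assumption}

\begin{assumption}[Separation profile]\label{as:d}
$\kappa_t(\cH_t)\ge k_t$ for a deterministic, positive, nonincreasing sequence $(k_t)$. We write $\Lambda(n)=\sum_{t=1}^nk_t$.
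\end{assumption}

Assumption~\ref{as:u} is theirs, and their decaying separation is the case $k_t=ct^{-\beta}$ of Assumption~\ref{as:d}. We measure the remaining uncertainty by
\[
V_t=\sum_sp_t(s)^{1-\eta}-1,
\]
a multiple of the Tsallis entropy. Tsallis potentials have been used in information-ratio arguments to remove logarithmic factors from $\sqrt T$ bounds \citep{ls,zl,bs}. Here we use the fact that $V_t$ contracts.

\begin{lemma}[Separation gain reduces the potential]\label{lem:pot}
We have $0\le V_t\le2G_t^{1-\eta}$ and $V_1\le\min\{1,(16H(\Ss)+1)/L\}$. Under any policy, whenever $G_t>0$,
\[
V_t-\E_tV_{t+1}\ge\frac{J_t(\pi_t)}{4L\,G_t^{\eta}} .
\]
\end{lemma}

Uniform play has $J_t=\kappa_tG_t$, so it removes in expectation at least a fraction $\kappa_t/(8L)$ of the potential. This suggests exploring only to the extent that uncertainty remains. Algorithm~\ref{alg:ts} explores exactly when two posterior draws disagree, which is the query-by-committee rule of \citet{seung}. Algorithm~\ref{alg:ids} is IDS with $J_t$ in place of $I_t$; see \citet{devraj} for IDS with other information measures. Neither algorithm uses $\kappa$, $T$ or a tuning parameter. In information ratios we set $0/0=0$ and $x/0=\infty$ for $x>0$.

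\begin{algorithm}[h]
\caption{Two-Sample TS-Pareto}\label{alg:ts}
\KwIn{Prior $p_1$}
\For{$t=1,2,\dots$}{
Draw $\theta_t,\theta_t'$ independently from $p_t$\;
Set $S_t=\Ss(\theta_t)$ if $\Ss(\theta_t)=\Ss(\theta_t')$, and $S_t=\cA$ otherwise\;
Play $A_t\sim\Unif(S_t)$ and update the posterior\;}
\end{algorithm}

\begin{algorithm}[h]
\caption{Pareto-IDS with Separation Gain}\label{alg:ids}
\KwIn{Prior $p_1$}
\For{$t=1,2,\dots$}{
Choose $\pi_t$ minimizing $\Delta_t(\pi)^2/J_t(\pi)$ over distributions $\pi$ on $\cA$\;
Play $A_t\sim\pi_t$ and update the posterior\;}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $h\ge\max\{1,H(\Ss)\}$. Under Assumption~\ref{as:u}, Algorithms~\ref{alg:ts} and~\ref{alg:ids} satisfy
\[
R_T\le\frac{96L}{\kappa}\log\Big(1+\frac{\sqrt{h\kappa T}}{L}\Big).
\]
For Algorithm~\ref{alg:ts}, the same bound holds for the set mismatch $\E\sum_{t\le T}\ind\{S_t\ne\Ss\}$.
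\end{theorem}

The right side is at most $96\sqrt{hT/\kappa}$, which is the order obtained in Theorem~3 of \citet{ekg}. Once $h\kappa T$ exceeds $L^2$, it grows only logarithmically. The proof shows that a regularized logarithm of $V_t$ decreases in proportion to the expected loss. With Shannon entropy in place of $V_t$, the same argument applies to their original algorithm.

\begin{theorem}\label{thm:ids}
Under Assumption~\ref{as:u}, the Pareto-IDS algorithm of \citet{ekg}, which minimizes $\Delta_t(\pi)^2/I_t(\pi)$, satisfies
\[
R_T\le1+\frac8\kappa\,\log(e^2NT)\,\log\big(1+H(\Ss)T\big).
\]
\end{theorem}

If $k_t=ct^{-\beta}$, both theorems apply with $\kappa=cT^{-\beta}$. They give regret $T^\beta$ up to logarithms, compared with the earlier $T^{(1+\beta)/2}$. A learner who knows the horizon can do much better by exploring while separation is still strong.

\begin{theorem}\label{thm:decay}
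Suppose Assumption~\ref{as:d} holds, and let $0\le n\le T$ be an integer.
\begin{itemize}
\item[(i)] After $n$ rounds of uniform play, $\E G_{n+1}\le2e^{-\Lambda(n)/(12L)}$. Using Pareto TS in the remaining rounds gives $R_T\le n+2Te^{-\Lambda(n)/(12L)}$.
\item[(ii)] Consider playing uniformly until $G_t\le1/T$ first holds, and using Pareto TS from that round on. This policy does not use $(k_t)$ and has $R_T\le1+n+2T^2e^{-\Lambda(n)/(12L)}$. If $k_t=ct^{-\beta}$ with $0\le\beta<1$, then
\[
R_T\le4+\Big(\frac{24L\log T}{c}\Big)^{1/(1-\beta)} .
\]
\end{itemize}
\end{theorem}

We next show that these rates cannot be improved. The minimax regret of a class of instances is the supremum, over the class, of the least $R_T$ achievable by a policy that knows the prior and $T$. Let $\mathfrak R_T(K,h,\kappa)$ be this value for $K$-action instances that satisfy Assumption~\ref{as:u} and $H(\Ss)\le h$. Let $\mathfrak R_T(K,(k_t))$ be the value for $K$-action instances that satisfy Assumption~\ref{as:d}.

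\begin{theorem}\label{thm:minimax}
Let $K\ge6$, $d\ge1$ and $T\ge1$.
\begin{itemize}
\item[(i)] For $1\le h\le K$ and $0<\kappa\le2^{-16}$, up to universal constant factors,
\[
\mathfrak R_T(K,h,\kappa)\asymp\min\Big\{T,\ \frac K\kappa\log\Big(1+\frac{\sqrt{h\kappa T}}K\Big)\Big\}.
\]
\item[(ii)] For $k_1\le2^{-16}$, with $F_T(\alpha)=\min_{0\le n\le T}\{n+Te^{-\alpha\Lambda(n)}\}$,
\[
\tfrac1{96}F_T(2^{22}/K)\le\mathfrak R_T(K,(k_t))\le2F_T\big(1/(12K)\big).
\]
\end{itemize}
The lower bounds use finite parameter spaces and finitely many reward values in $[0,1]^d$.
\end{theorem}

By part~(ii), the minimax regret is $o(T)$ if and only if $\sum_tk_t=\infty$. For $k_t=ct^{-\beta}$ with $\beta<1$, we have $cn^{1-\beta}\le\Lambda(n)\le cn^{1-\beta}/(1-\beta)$. The minimax regret for large $T$ is then $(K\log T/c)^{1/(1-\beta)}$, up to factors depending only on $\beta$. At $\beta=1$, where the earlier bound is linear, it is $T^{1/(1+\Theta(c/K))}$. For $\beta>1$ it is linear.

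The lower bound must make $K$ multiply $\log T$. In our instance one Pareto set competes with $2^{\Theta(K)}$ rivals, and halving their total posterior odds takes about $K/\kappa$ dominated pulls. The signals that achieve this depend on the past, whereas rewards must be i.i.d.\ given $\theta$. We reconcile the two requirements with the secret-sharing scheme of \citet{shamir}. All proofs are in the appendix.

\section{Learning to Minimize Gap-Based Pareto Regret under Arbitrary Priors}
\label{sec:gap}

We now drop the separation assumptions and run Pareto TS in every round. Let $M$ be an almost sure bound on $|\Ss|$. For bounded rewards, Theorem~4 of \citet{ekg} gives $R_T^{\rm gap}=O(\sqrt{MKT\,\mathrm{IB}_T})$, where $\mathrm{IB}_T=I(\theta;\cH_{T+1})$. Their bound on $\mathrm{IB}_T$ is of order $dK\log T$ for Beta--Bernoulli rewards, and for general priors $\mathrm{IB}_T$ can be infinite. We need only the following condition.

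\begin{assumption}[Sub-Gaussian rewards]\label{as:sg}
Almost surely under the prior, $\mu_\theta(a)\in[0,1]^d$ and $\E[e^{\lambda(Y_{t,a,j}-\mu_{\theta,j}(a))}\mid\theta]\le e^{\lambda^2/2}$ for all $a$, $j$ and $\lambda\in\mathbb R$.
\end{assumption}

After an affine rescaling, this covers bounded rewards. It also covers their Gaussian model whose conjugate prior is conditioned on bounded means and variances, with no clipping of observations. Write $\rho_t(b)=\|\mu_\theta(b)-\mu_{\theta_t}(b)\|_\infty$ for the error of the posterior draw at action $b$.

\begin{lemma}[Posterior accuracy on the true Pareto set]\label{lem:acc}
Under Assumption~\ref{as:sg}, for every action $b$, integer $r\ge0$ and $\epsilon\in(0,1]$, Pareto TS satisfies
\[
\sum_{2^r\le t<2^{r+1}}\Pp\big(b\in\Ss,\ \rho_t(b)>2\epsilon\big)\le\frac{20M\log(2ed)}{\epsilon^2}.
\]
\end{lemma}

The proof transfers concentration bounds between $\theta$ and $\theta_t$, as in \citet{rvps} and \citet{bl}. To avoid logarithms of $T$ and $M$, it restarts the empirical mean in each dyadic block and requires more samples from earlier blocks.

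\begin{theorem}\label{thm:gap}
For every prior satisfying Assumption~\ref{as:sg}, Pareto TS has $R_T^{\rm gap}\le125\sqrt{MKT\log(2ed)}$.
\end{theorem}

\begin{proposition}\label{prop:gaplb}
For all $M\ge2$, $K\ge4M$ and $T\ge1$, there is an instance with rewards in $[0,1]^2$ and $|\Ss|=M$ on which Pareto TS has $R_T^{\rm gap}\ge\frac1{512}\min\{T,\sqrt{MKT}\}$.
\end{proposition}

The factor $\sqrt M$ is thus a real cost of playing uniformly from the sampled set. It is specific to this algorithm. TS on a single objective has gap regret $O(\sqrt{KT})$ for bounded rewards \citep{bl}, but it need not learn the Pareto set.

For recovery, define $e_t=\Pp(S_t\ne\Ss)=\E G_t$ and the margin $g(\theta)=\min_{a\ne b,\,j}|\mu_{\theta,j}(a)-\mu_{\theta,j}(b)|$.

\begin{theorem}\label{thm:rec}
Suppose Assumption~\ref{as:sg} holds and $\Pp(g(\theta)\le x)\le C_0x$ for all $x>0$. Then Pareto TS satisfies
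\[
\max\Big\{e_T,\frac{R_T}{T}\Big\}\le\frac1T\sum_{t=1}^Te_t\le300\,C_0\sqrt{\frac{MK\log(2edM)}{T}} .
\]
The margin condition holds in the Dirichlet categorical model and in the conditioned Gaussian model of \citet{ekg}.
\end{theorem}

\begin{proposition}\label{prop:reclb}
Take two actions and two objectives, with independent Bernoulli rewards whose four means are independent and uniform on $[0,1]$. After $T$ rounds of any policy, every estimate of $\Ss$ is wrong with probability at least $1/(72\sqrt T)$.
\end{proposition}

In both models, Theorem~\ref{thm:rec} improves the rate $(\log T/T)^{1/4}$ of Proposition~4 in \citet{ekg}. The rate $T^{-1/2}$ is known for pure exploration with one objective \citep{atsidakou}. Here it holds for the whole Pareto set, on a run that also has $O(\sqrt T)$ gap regret.

Proposition~\ref{prop:reclb} also shows that Theorem~\ref{thm:rec} is not a consequence of Section~\ref{sec:viol} with $\beta<1$. Together with Theorem~\ref{thm:decay}(i), it forces $\Lambda(n)\le24\log(144\sqrt n)$ in the uniform Beta--Bernoulli model. That model therefore has no profile $ct^{-\beta}$ with $\beta<1$ and $c$ independent of the horizon.

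\section{Conclusion}

Uniform predictive separation makes Pareto-violation regret logarithmic, and separation decaying as $t^{-\beta}$ with $\beta<1$ makes it polylogarithmic. We proved matching lower bounds in both cases. Without separation, Pareto TS has worst-case gap regret of order $\sqrt{MKT}$ for a fixed number of objectives, and it recovers the Pareto set at rate $T^{-1/2}$ under a margin condition.

Several questions remain. Our polylogarithmic rate under decaying separation uses knowledge of $T$, and we do not know the optimal anytime rate. The instances behind Theorem~\ref{thm:minimax} depend on $T$ and have large reward alphabets, so structured models may allow a better dependence on $K$. We have not shown that the second logarithm in Theorem~\ref{thm:ids} is necessary. Finally, Section~\ref{sec:gap} does not cover priors with unbounded means or variances.

\appendix
\section{Technical Appendices}

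\subsection{Proof of Lemma~\ref{lem:pot}}

\paragraph{Step 1: Size of the potential.}
Write $p=p_t$ and let $s_0$ maximize $p$. Clearly $V_t\ge0$. H\"older's inequality and $N^\eta\le2$ give $V_t\le N^\eta-1\le1$ and
\[
V_t\le\sum_{s\ne s_0}p(s)^{1-\eta}\le N^\eta(1-p(s_0))^{1-\eta}\le2G_t^{1-\eta}.
\]
Next write $V_1=\sum_sp_1(s)(p_1(s)^{-\eta}-1)$. If $p_1(s)\ge2^{-4L}$, then $p_1(s)^{-\eta}\le16$, and $e^x-1\le xe^x$ gives $p_1(s)^{-\eta}-1\le16\eta\log(1/p_1(s))$. These sets contribute at most $16H(\Ss)/L$. There are at most $2^L$ other sets. Since $\eta\le1/2$, each contributes at most $p_1(s)^{1/2}\le2^{-2L}$, for a total of at most $2^{-L}\le1/L$.

\paragraph{Step 2: Decrease under a fixed action.}
Fix $a$. Put $\bar P=\sum_sp(s)P^a_{t,s}$, $f_s=dP^a_{t,s}/d\bar P$ and $x_s=\TV(P^a_{t,s},\bar P)$. If $a$ is played, the observation $Y$ has law $\bar P$ and $p_{t+1}(s)=p(s)f_s(Y)$. Let $c_s=\int\sqrt{f_s}\,d\bar P$. By Cauchy--Schwarz,
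\[
x_s^2=\frac14\Big(\int|\sqrt{f_s}-1|\,(\sqrt{f_s}+1)\,d\bar P\Big)^2\le1-c_s^2\le2(1-c_s).
\]
The weighted AM--GM inequality gives $f^{1-\eta}\le(1-2\eta)f+2\eta\sqrt f$. Hence $\int f_s^{1-\eta}d\bar P\le1-\eta x_s^2$, and playing $a$ lowers the potential in expectation by at least $\eta\sum_sp(s)^{1-\eta}x_s^2$.

On the other hand, the triangle inequality and $p(s)(1-p(s))\le G_t$ give
\[
J_t(a)\le\sum_{s\ne s'}p(s)p(s')(2x_s^2+2x_{s'}^2)=4\sum_sp(s)(1-p(s))x_s^2\le4G_t^\eta\sum_sp(s)^{1-\eta}x_s^2 .
\]
Combining the two bounds and averaging over $a\sim\pi_t$ proves the lemma.\qed

\subsection{Proof of Theorem~\ref{thm:main}}

Let $r_t=\Delta_t(\pi_t)$ for Algorithm~\ref{alg:ids}, and $r_t=\Pp_t(S_t\ne\Ss)$ for Algorithm~\ref{alg:ts}. In both cases $r_t$ bounds the conditional expected violation loss, so it suffices to bound $\sum_t\E r_t$. Put $z_t=\max\{r_t,G_t\}\le1$.

\paragraph{Step 1: A one-step inequality.}
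We claim that
\begin{equation}\label{eq:one}
J_t(\pi_t)\ge\tfrac\kappa4\,r_tz_t .
\end{equation}
Algorithm~\ref{alg:ts} explores uniformly with probability $G_t$, so $J_t(\pi_t)\ge\kappa G_t^2$. A mismatch requires $\Ss(\theta_t)$ to differ from $\Ss(\theta_t')$ or from $\Ss$, so $r_t\le z_t\le2G_t$. This gives \eqref{eq:one}.

For Algorithm~\ref{alg:ids}, let $\delta_t=\min_a\Delta_t(a)\le r_t$. An action in a most probable Pareto set shows that $\delta_t\le G_t$. If $\delta_t=0$, the minimal ratio is zero and $r_t=0$. Otherwise we use a comparison distribution, as in \citet{kirschner} and \citet{ekg}. Put weight $1-\delta_t$ on a minimizer of $\Delta_t$ and weight $\delta_t$ on $\Unif(\cA)$. This distribution has loss at most $2\delta_t$ and gain at least $\delta_t\kappa G_t$. Therefore
\[
\frac{r_t^2}{J_t(\pi_t)}\le\frac{4\delta_t}{\kappa G_t}\le\frac{4\min\{r_t,G_t\}}{\kappa G_t}=\frac{4r_t}{\kappa z_t},
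\]
which is \eqref{eq:one}.

\paragraph{Step 2: Decrease of the logarithm.}
Fix $\delta>0$, and put $\Phi_t=\log(V_t+2\delta)$ and $\lambda=\kappa/(32L)$. If $G_t>0$, Lemma~\ref{lem:pot} and \eqref{eq:one} give $V_t-\E_tV_{t+1}\ge2\lambda r_tz_t^{1-\eta}$ and $V_t\le2z_t^{1-\eta}$. Using $\log x\le x-1$ and $z_t^{1-\eta}\ge r_t$,
\[
\Phi_t-\E_t\Phi_{t+1}\ge\frac{V_t-\E_tV_{t+1}}{V_t+2\delta}\ge\lambda r_t\frac{z_t^{1-\eta}}{z_t^{1-\eta}+\delta}\ge\frac{\lambda r_t^2}{r_t+\delta}\ge\lambda(r_t-\delta).
\]
If $G_t=0$, then $r_t=0$ and $V_{t+1}=V_t=0$, so the inequality between the two ends still holds. Summing over $t$ and using $V_{T+1}\ge0$,
\[
\lambda\sum_{t=1}^T\E r_t\le\lambda T\delta+\log\Big(1+\frac{V_1}{2\delta}\Big).
\]

\paragraph{Step 3: Choice of $\delta$.}
Let $y=\sqrt{h\kappa T}/L$. Since $V_1\le17h/L$, we have $\lambda TV_1/2\le y^2$. Choose $\delta$ so that $\lambda T\delta=y/(1+y)$. The last bound is then at most
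\[
\frac y{1+y}+\log(1+y+y^2)\le3\log(1+y).
\]
Dividing by $\lambda$ completes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:ids}}

Let $r_t=\Delta_t(\pi_t)$ and $z_t=\max\{r_t,G_t\}$. Since $I_t\ge J_t/2$, the comparison used for \eqref{eq:one} gives $I_t(\pi_t)\ge\kappa r_tz_t/8$.

Let $h_t$ be the Shannon entropy of $(p_t(s))_s$, so that $h_t-\E_th_{t+1}=I_t(\pi_t)$. With $x=1-\max_sp_t(s)\le z_t$, Fano's inequality gives $h_t\le x\log(eN/x)$, and this expression increases on $[0,1]$. If $r_t\ge1/T$, then $z_t\ge1/T$, and so $h_t+1/T\le z_t\log(e^2NT)$. Consequently, in every round,
\[
\log(h_t+1/T)-\E_t\log(h_{t+1}+1/T)\ge\frac{I_t(\pi_t)}{h_t+1/T}\ge\frac{\kappa\,r_t\,\ind\{r_t\ge1/T\}}{8\log(e^2NT)} .
\]
The expectations of the left sides sum to at most $\log(1+H(\Ss)T)$. Rounds with $r_t<1/T$ contribute at most $1$ to the regret.\qed

\subsection{Proof of Theorem~\ref{thm:decay}}

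\paragraph{Part (i).}
Let $W_t=V_t+G_t$. Then $G_t\le W_t\le3G_t^{1-\eta}$ and $W_1\le2$. In a uniform round, Lemma~\ref{lem:pot} and the supermartingale property of $G_t$ give
\[
W_t-\E_tW_{t+1}\ge\frac{k_t}{4L}G_t^{1-\eta}\ge\frac{k_t}{12L}W_t .
\]
Hence $\E G_{n+1}\le2e^{-\Lambda(n)/(12L)}$. A Pareto TS round $t>n$ has expected loss at most $\E G_t\le\E G_{n+1}$.

\paragraph{Part (ii).}
Let $\tau$ be the first $t$ with $G_t\le1/T$. The event $\{\tau>n+1\}$ has the same probability as under $n$ rounds of uniform play, and it implies $G_{n+1}>1/T$. By part~(i) and Markov's inequality, its probability is at most $2Te^{-\Lambda(n)/(12L)}$. The number of uniform rounds is at most $n+T\,\ind\{\tau>n+1\}$. The supermartingale property gives $\E[G_t\ind\{\tau\le t\}]\le1/T$, so the other rounds cost at most $1$ in total. This proves the first bound.

For the second, take $n=\lceil(24L\log T/c)^{1/(1-\beta)}\rceil$. If $n>T$, the claim follows from $R_T\le T$. Otherwise use $\Lambda(n)\ge cn^{1-\beta}\ge24L\log T$ in the first bound.\qed

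\subsection{Proof of Theorem~\ref{thm:minimax}}

The upper bounds follow from $R_T\le T$, Theorem~\ref{thm:main} and Theorem~\ref{thm:decay}(i), because $L\le K$ and $L\log(1+y/L)$ increases in $L$. Both lower bounds follow from the next lemma. Put $C=2^{19}$.

\begin{lemma}\label{lem:hard}
Let $1\le m\le\lfloor K/2\rfloor-2$ be an integer, let $w\in(0,1/2]$, and suppose $k_1\le2^{-16}$. There is a $K$-action instance satisfying Assumption~\ref{as:d}, with $H(\Ss)\le(1+wm)\log2$, on which every policy has
\[
R_T\ge\tfrac1{16}\min\big\{n+1,\ wTe^{-C\Lambda(n)/m}\big\}\qquad\text{for all integers }0\le n\le T/2 .
\]
\end{lemma}

\begin{proof}
\textbf{Step 1: A separated stream of bits.}
A hidden label $U$ equals a null symbol $\circ$ with probability $1-w$, and is otherwise uniform on $\{0,1\}^m$. Its entropy is at most $(1+wm)\log2$. Bits $B_1,B_2,\dots$ are produced in phases of length $m+1$. Each phase has a flag $\xi$, which is $0$ if $U=\circ$ and is a fresh fair bit otherwise. If $\xi=1$, the phase is $U$ followed by $1$. If $\xi=0$, it is $m$ fresh fair bits followed by $0$.

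For a joint law $Q$ of a label and a bit, let $b_u$ be the conditional mean of the bit given label $u$. Summing over labels of positive probability, define
\[
G(Q)=\sum_{u\ne u'}Q(u)Q(u'),\qquad J(Q)=\sum_{u,u'}Q(u)Q(u')(b_u-b_{u'})^2 .
\]
We claim that the law $Q$ of $(U,B_i)$, given any possible value of $B_{<i}$, satisfies
\begin{equation}\label{eq:bits}
J(Q)\ge G(Q)/128 .
\end{equation}
If a completed phase ended in $1$, then $U$ is known and $G(Q)=0$. Otherwise, at the start of the current phase, $U=\circ$ with some probability $1-w'$, and the other labels are equally likely. Let $z$ be the $l\le m$ bits seen in this phase. They are uniform under each of the events $\{U=\circ\}$, $\{U\ne\circ,\xi=0\}$ and $\{\xi=1\}$. These events therefore keep their probabilities $1-w'$, $w'/2$ and $w'/2$, and so $G(Q)\le2w'$. The labels with prefix $z$ are equally likely and have total mass at least $w'/2$. Given such a label, $\xi=1$ with probability $1/(1+2^{-l})\ge1/2$. Given any other label, $\xi=0$. There are two cases.
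\begin{itemize}
\item If $l<m$, the labels with prefix $(z,1)$ have total mass in $[w'/4,1/2]$ and satisfy $b_u\ge3/4$. All others have $b_u\le1/2$. Hence $J(Q)\ge2\cdot\frac{w'}4\cdot\frac12\cdot\frac1{16}=w'/64$.
\item If $l=m$, the label $z$ has mass $\frac{w'}2(1+2^{-m})\in[w'/2,3/4]$ and $b_z\ge1/2$. All others have $b_u=0$. Hence $J(Q)\ge2\cdot\frac{w'}2\cdot\frac14\cdot\frac14=w'/16$.
\end{itemize}
This proves \eqref{eq:bits}.

\medskip\noindent\textbf{Step 2: Slowing the stream.}
We transmit each bit through a sequential probability ratio test \citep{wald}. Let $\gamma_n=64\sqrt{k_n}\le1/4$ and $\lambda_n=\log\frac{1+\gamma_n}{1-\gamma_n}\le3\gamma_n$. Start with pointer $i=1$ and score $x=0$. At step $n\le T$, use fresh randomness to draw $X_n\in\{\pm1\}$ with mean $\gamma_n(2B_i-1)$, and add $\lambda_nX_n$ to $x$. If $|x|<\log2$, emit $Z_n=(X_n,*)$. Otherwise \emph{disclose} the bit by emitting $Z_n=(X_n,B_i)$, increase $i$ by one, and reset $x$ to $0$.

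The past symbols $Z_{<n}$ determine $i$, $x$ and $B_{<i}$. Given them, $(U,B_i)$ has law $\tilde Q(u,b)=\omega_bQ(u,b)$, where $Q$ is as in Step~1 and $\omega_1/\omega_0=e^x\in(1/2,2)$. The identity
\[
J(Q)=\sum_{u,u'}\frac{\big(Q(u,1)Q(u',0)-Q(u,0)Q(u',1)\big)^2}{Q(u)Q(u')}
\]
shows that $J(\tilde Q)\ge(\min_b\omega_b)^2J(Q)$. Also $G(\tilde Q)\le(\max_b\omega_b)^2G(Q)$. Thus
\begin{equation}\label{eq:tilt}
J(\tilde Q)\ge G(\tilde Q)/512 .
\end{equation}
Writing $\tilde b_u$ for the conditional means under $\tilde Q$, we have
\begin{equation}\label{eq:signal}
\Pp(X_n=1\mid U=u,Z_{<n})=\tfrac12(1-\gamma_n)+\gamma_n\tilde b_u .
\end{equation}

Let $D_n$ count the disclosures in the first $n$ steps, and let $x_n$ be the score after step $n$. In that step, $D_n(\log2)^2+x_n^2$ grows by at most $2x_{n-1}\lambda_nX_n+\lambda_n^2$. Given $U$, all bits and the past, this has mean at most $(6\log2+9)\gamma_n^2\le28(\log2)^2\gamma_n^2$. Therefore
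\begin{equation}\label{eq:slow}
\E[D_n\mid U]\le28\cdot64^2\Lambda(n)\le C\Lambda(n)/4 .
\end{equation}

\medskip\noindent\textbf{Step 3: Realizing the stream with i.i.d.\ rewards.}
Take a prime $q>\max\{2T,6\}$, and identify the six possible symbols with elements of $\mathbb F_q$. Given everything above, draw independent polynomials $f_1,\dots,f_T$ over $\mathbb F_q$, where $f_l$ is uniform among those of degree less than $l$ with $f_l(0)=Z_l$. Set $\theta=(U,f_1,\dots,f_T)$. Each reward below is a scalar, repeated in all $d$ coordinates.

There are $m+2$ \emph{decision actions} $a_0,\dots,a_{m+1}$. Put $s(\circ)=\{a_0\}$, and $s(u)=\{a_1\}\cup\{a_{i+1}:u_i=1\}$ for $u\in\{0,1\}^m$. Fix an injection $\phi$ from the labels into $(0,1)$. A decision action $a$ returns $1/2$ with probability $1-1/(4T)$. Otherwise it returns
\[
\tfrac12+\tfrac14\big(\ind\{a\in s(U)\}+\phi(U)\big).
\]
We call this outcome a \emph{leak}, since it identifies $U$.

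The remaining actions, at least $K/2$ in number, are \emph{probes}. A probe draws $v$ uniformly from $\mathbb F_q\setminus\{0\}$ and returns a fixed injective encoding of $(v,f_1(v),\dots,f_T(v))$ in $[0,1/4]$. Rewards are i.i.d.\ given $\theta$. The actions in $s(U)$ share the largest mean, so $\Ss=s(U)$. As $s$ is injective, we may identify $\Ss$ with $U$.

Suppose the probes have shown $\nu$ distinct points $v$. For $l\le\nu$, interpolation recovers $f_l$, and hence $Z_l$. For $l>\nu$, the $\nu$ observed values of $f_l$ are uniform on $\mathbb F_q^\nu$, whatever $Z_l$ is. Consequently, a possible leak-free history $\mathsf h$ with decoded symbols $z_{\le\nu}$ satisfies
\begin{equation}\label{eq:lik}
\Pp(\mathsf h\mid U,\text{ flags},\text{ bits},Z_1,\dots,Z_T)=c(\mathsf h)\,\ind\{Z_{\le\nu}=z_{\le\nu}\},
\end{equation}
where $c(\mathsf h)$ does not depend on the conditioning variables.

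\medskip\noindent\textbf{Step 4: Separation at every history.}
After a leak, $G_t=0$. At a leak-free history in round $t\le T$, we have $\nu\le t-1$. By \eqref{eq:lik}, conditioning the label and the stream on this history is the same as conditioning on $Z_{\le\nu}$. So $G_t=G(\tilde Q)$ for the law $\tilde Q$ at step $\nu+1$.

A probe shows a new point with probability at least $1/2$, independently of $\theta$, and then $X_{\nu+1}$ can be decoded. Consider the event that the point is new and $X_{\nu+1}=1$. By \eqref{eq:signal}, the predictive laws of a probe under labels $u$ and $u'$ have total variation distance at least $\frac12\gamma_{\nu+1}|\tilde b_u-\tilde b_{u'}|$. At least half of the actions are probes, so \eqref{eq:tilt} gives
\[
J_t(\Unif(\cA))\ge\tfrac18\gamma_{\nu+1}^2J(\tilde Q)\ge k_{\nu+1}G_t\ge k_tG_t .
\]

\medskip\noindent\textbf{Step 5: The regret bound.}
Fix a policy and $n\le T/2$, and put $j=\lfloor C\Lambda(n)/(m+1)\rfloor+1$. Let $\Pp^0$ be the law given $U=\circ$. Let $\Pp^1$ be the law given that $U\ne\circ$ and the first $j$ flags are $0$, an event of probability $w2^{-j}$. The first $j(m+1)$ bits have the same law under $\Pp^0$ and $\Pp^1$.

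Under $\Pp^0$, every action other than $a_0$ is dominated. Suppose such actions are played more than $n$ times with $\Pp^0$-probability at least $1/4$. Then $R_T\ge(n+1)/8$.

Otherwise, let $\mathcal B$ be the event that such actions are played at most $n$ times, no leak occurs, and the decoded symbols disclose fewer than $j(m+1)$ bits. A leak occurs with probability at most $1/4$. By \eqref{eq:slow} and Markov's inequality, $\Pp^0(D_n\ge j(m+1))\le1/4$. Hence $\Pp^0(\mathcal B)\ge1/4$.

The probability of a symbol prefix with fewer than $j(m+1)$ disclosures depends only on the law of the first $j(m+1)$ bits. By \eqref{eq:lik}, it follows that $\Pp^1(\mathcal B)=\Pp^0(\mathcal B)$. Under $\Pp^1$ the action $a_0$ is dominated, and on $\mathcal B$ it is played at least $T/2$ times. Thus
\[
R_T\ge w2^{-j}\,T/8\ge\tfrac1{16}wTe^{-C\Lambda(n)/m}.\qedhere
\]
\end{proof}

We now choose the parameters. Note that $\lfloor K/2\rfloor-2\ge K/7$ for $K\ge6$.

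\paragraph{Part (i).}
Take $k_t=\kappa$, and put
\[
y=\sqrt{h\kappa T},\qquad \sigma=\min\{K,\max\{h,y\}\},\qquad m=\lceil\sigma/7\rceil,\qquad w=\frac h{3\sigma}.
\]
Then $h\le\sigma\le K$ and $m\le\sigma$. Lemma~\ref{lem:hard} applies, with $H(\Ss)\le(1+h/3)\log2\le h$. Let
\[
x=\frac{Cw\kappa T}{m}\ge\frac{y^2}{\sigma^2},\qquad n=\Big\lfloor\frac m{2C\kappa}\log(1+x)\Big\rfloor\le\frac{wT}2 .
\]
Since $x/\sqrt{1+x}\ge\log(1+x)$, we have $wTe^{-C\kappa n/m}\ge\frac m{C\kappa}\log(1+x)$. The lemma gives
\[
R_T\ge\frac m{32C\kappa}\log(1+x)\ge\frac1{224C}\cdot\frac\sigma\kappa\log\Big(1+\frac{y^2}{\sigma^2}\Big).
\]
It remains to bound $\frac\sigma\kappa\log(1+y^2/\sigma^2)$ from below.
\begin{itemize}
\item If $y\le h$, then $\sigma=h$, and it is at least $y^2/(2h\kappa)=T/2$.
\item If $h<y\le K$, then $\sigma=y$, and it equals $(y/\kappa)\log2\ge\frac K{2\kappa}\log(1+y/K)$.
\item If $y>K$, then $\sigma=K$, and it is at least $\frac K\kappa\log(1+y/K)$.
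\end{itemize}

\paragraph{Part (ii).}
Take $w=1/2$, $m=\lfloor K/2\rfloor-2$ and $\alpha=C/m\le2^{22}/K$. Let $n^*$ be the least nonnegative integer with $n^*\ge\frac T2e^{-\alpha\Lambda(n^*)}$. Then $1\le n^*\le\lceil T/2\rceil$ and $F_T(\alpha)\le3n^*$. Moreover $\frac T2e^{-\alpha\Lambda(n^*-1)}\ge n^*/2$, by minimality if $n^*\ge2$ and because $T\ge1$ if $n^*=1$. Lemma~\ref{lem:hard} with $n=n^*-1$ gives $R_T\ge n^*/32\ge F_T(2^{22}/K)/96$.\qed

\subsection{Proof of Lemma~\ref{lem:acc}}

Fix $b$ and $\epsilon$. For $u\le t$, let $\nu_{u,t}$ count the pulls of $b$ in rounds $u,\dots,t-1$, and let $\hat\mu_{u,t}$ be their average reward when $\nu_{u,t}\ge1$. For an integer $n\ge1$ and a parameter $\vartheta$, define
\[
\mathcal E_{u,t}^n(\vartheta)=\big\{\nu_{u,t}\ge n,\ \|\hat\mu_{u,t}-\mu_\vartheta(b)\|_\infty>\epsilon\big\},\qquad \zeta(n)=2d\,e^{-n\epsilon^2/2}.
\]

\paragraph{Step 1: Concentration around the true parameter.}
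Given $(\theta,\cH_u)$, for each coordinate $j$ and each sign, the process
\[
\exp\Big(\sum_{v=u}^{t-1}\ind\{A_v=b\}\big(\pm\epsilon(Y_{v,b,j}-\mu_{\theta,j}(b))-\epsilon^2/2\big)\Big),\qquad t\ge u,
\]
is a nonnegative supermartingale started at $1$. On $\mathcal E^n_{u,t}(\theta)$, one of these $2d$ processes exceeds $e^{n\epsilon^2/2}$. The maximal inequality gives
\begin{equation}\label{eq:conc}
\Pp\Big(\bigcup_{t\ge u}\mathcal E^n_{u,t}(\theta)\ \Big|\ \theta,\cH_u\Big)\le\zeta(n).
\end{equation}

\paragraph{Step 2: Charging rounds to pulls.}
Given $\cH_t$, the parameters $\theta$ and $\theta_t$ are exchangeable. Each member of $S_t$ is played with probability at least $1/M$. So for every measurable $f\ge0$,
\[
\E[\ind\{b\in\Ss\}f(\cH_t,\theta_t)]=\E[\ind\{b\in S_t\}f(\cH_t,\theta)]\le M\,\E[\ind\{A_t=b\}f(\cH_t,\theta)].
\]
Each value of $\nu_{u,t}$ occurs in at most one round $t\ge u$ with $A_t=b$. Hence, for every measurable parameter set $\mathcal F$,
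\begin{align}
\sum_{t\ge u}\Pp(b\in\Ss,\ \theta_t\in\mathcal F,\ \nu_{u,t}<n)&\le Mn\,p_1(\mathcal F),\label{eq:few}\\
\sum_{t\ge u}\Pp(b\in\Ss,\ \theta_t\in\mathcal F,\ \mathcal E^n_{u,t}(\theta_t))&\le Mp_1(\mathcal F)\sum_{l\ge n}\zeta(l)\le\frac{3M\zeta(n)}{\epsilon^2}\,p_1(\mathcal F).\label{eq:draw}
\end{align}
The second line uses \eqref{eq:conc} and $(1-e^{-\epsilon^2/2})^{-1}\le1+2/\epsilon^2\le3/\epsilon^2$.

\paragraph{Step 3: Restarting in dyadic blocks.}
Let $\ell=\log(2ed)$, and call the rounds in $[2^i,2^{i+1})$ block $i$. For $-1\le i<r$, set
\[
n_i=\Big\lceil\frac{2\log(2d)+4(r-i)}{\epsilon^2}\Big\rceil\le\frac{5\ell(r-i)}{\epsilon^2},\qquad\text{so that}\qquad\zeta(n_i)\le e^{-2(r-i)}.
\]
For $0\le i<r$, let $\mathcal U_i$ be the event that $b$ is pulled fewer than $n_i$ times in block $i$. Let $\mathcal U_{-1}$ be the sure event. On $\mathcal U_i$, we have $\nu_{2^i,t}<n_i$ in all $2^i$ rounds of block $i$, so \eqref{eq:few} gives
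\begin{equation}\label{eq:U}
\Pp(b\in\Ss,\ \mathcal U_i)\le Mn_i2^{-i}.
\end{equation}
This also holds for $i=-1$, where the right side exceeds $1$.

Let $t$ lie in block $r$, and suppose $b\in\Ss$ and $\rho_t(b)>2\epsilon$. If $\mathcal U_{r-1}$ fails, there is an $i\in\{0,\dots,r-1\}$ for which $\mathcal U_{i-1}$ holds and $\mathcal U_i$ fails. Then $\nu_{2^i,t}\ge n_i$, and $\hat\mu_{2^i,t}$ is more than $\epsilon$ from $\mu_\theta(b)$ or from $\mu_{\theta_t}(b)$. So one of the following three cases occurs. We bound the probability of each, jointly with $b\in\Ss$ and summed over block $r$.
\begin{itemize}
\item $\mathcal U_{r-1}$ holds. By \eqref{eq:U}, this contributes at most $2Mn_{r-1}\le10M\ell/\epsilon^2$.
\item $\mathcal U_{i-1}$ and $\mathcal E^{n_i}_{2^i,t}(\theta)$ hold for some $i$. The event $\{b\in\Ss\}\cap\mathcal U_{i-1}$ is determined by $(\theta,\cH_{2^i})$. By \eqref{eq:conc} and \eqref{eq:U}, the contribution is at most
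\[
2^r\sum_{i=0}^{r-1}Mn_{i-1}2^{1-i}e^{-2(r-i)}\le\frac{10M\ell}{\epsilon^2}\sum_{l\ge1}(l+1)(2/e^2)^l\le\frac{9M\ell}{\epsilon^2}.
\]
\item $\mathcal E^{n_i}_{2^i,t}(\theta_t)$ holds for some $i$. By \eqref{eq:draw}, this contributes at most $3M\epsilon^{-2}\sum_{l\ge1}e^{-2l}\le M/\epsilon^2$.
\end{itemize}
The total is at most $20M\ell/\epsilon^2$.\qed

\subsection{Proof of Theorem~\ref{thm:gap}}

We start from the witness argument of \citet{ekg}. For $a\in S_t$, the maximum defining $\Delta_\theta(a)$ is attained at some $b\in\Ss$, since a maximizer can be replaced by any action that dominates it. As $a$ is undominated under $\theta_t$, some coordinate $j$ has $\mu_{\theta_t,j}(b)\le\mu_{\theta_t,j}(a)$. Therefore
\[
\Delta_\theta(a)\le\mu_{\theta,j}(b)-\mu_{\theta,j}(a)\le\rho_t(b)+\rho_t(a).
\]
By exchangeability of $\theta$ and $\theta_t$, it follows that $\E\Delta_\theta(A_t)\le2\,\E\max_{b\in\Ss}\rho_t(b)$. We have $\rho_t\le1$. Integrating the tail, and using a union bound and Lemma~\ref{lem:acc},
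\[
\sum_{2^r\le t<2^{r+1}}\E\Delta_\theta(A_t)\le4\int_0^{1/2}\min\Big\{2^r,\frac{20MK\ell}{\epsilon^2}\Big\}\,d\epsilon\le8\sqrt{20MK\ell\,2^r},
\]
where $\ell=\log(2ed)$. Sum over $r\le\log_2T$, and use $8\sqrt{20}/(1-2^{-1/2})<125$.\qed

\subsection{Proof of Proposition~\ref{prop:gaplb}}

\paragraph{Step 1: Construction.}
Let $v_1=(3/4,1/4)$, $v_2=(1/4,3/4)$, $n=\lfloor K/2\rfloor-M+1\ge K/4$ and $\gamma=\frac18\min\{1,\sqrt{nM/T}\}$. Group $i\in\{1,2\}$ has $M-1$ \emph{fillers} with deterministic reward $v_i$, and $n$ \emph{candidates} with reward $v_i+\frac14(X,X)$, where $X\in\{\pm1\}$. If $K$ is odd, the remaining action has reward $(0,0)$. The parameter $\theta$ is a uniformly chosen candidate. The mean of $X$ is $\gamma$ for that candidate and $-\gamma$ for the others.

The Pareto set consists of $\theta$ and the fillers of the other group. The fillers in the group of $\theta$ have gap $\gamma/4$. At every history, Pareto TS plays a candidate with probability exactly $1/M$, and a filler otherwise.

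\paragraph{Step 2: Change of measure.}
We use the averaging argument of \citet{auer}. Let $\Pp^b$ be the law of the history when $\theta=b$. Let $\Pp^0$ be its law when the same policy faces candidates that all have $\E X=-\gamma$. The divergence between the two laws of $X$ is $\gamma\log\frac{1+\gamma}{1-\gamma}\le4\gamma^2$. The chain rule gives $\sum_b\mathrm{KL}(\Pp^0\|\Pp^b)\le4\gamma^2T/M$. By Pinsker's and Jensen's inequalities,
\[
\frac1{2n}\sum_b\TV(\Pp^0,\Pp^b)\le\gamma\sqrt{\frac T{nM}}\le\frac18 .
\]
Let $T_b\le T$ count the pulls of fillers in the group of $b$. Then $\frac1{2n}\sum_b\E^0T_b=\frac T2(1-1/M)\ge T/4$, and hence $\frac1{2n}\sum_b\E^bT_b\ge T/8$. It follows that $R_T^{\rm gap}\ge\gamma T/32\ge\frac1{512}\min\{T,\sqrt{MKT}\}$.\qed

\subsection{Proof of Theorem~\ref{thm:rec}}

The first inequality holds because $e_t=\E G_t$ is nonincreasing and $A_t\in S_t$.

\paragraph{Step 1: A mismatch forces a large error.}
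Suppose $S_t\ne\Ss$. Following \citet{ekg}, we find a comparison that changes sign. By symmetry, suppose there is an $a\in\Ss\setminus S_t$, and choose $b\in S_t$ that dominates $a$ under $\theta_t$. Since $a$ is undominated under $\theta$, some $j$ has $\mu_{\theta,j}(b)\le\mu_{\theta,j}(a)$, while $\mu_{\theta_t,j}(b)\ge\mu_{\theta_t,j}(a)$. Hence
\[
\rho_t(a)+\rho_t(b)\ge\bar g_t:=\max\{g(\theta),g(\theta_t)\}.
\]

Put $\ell=\log(2edM)$, $\epsilon_i=2^i\sqrt{MK\ell/T}$ and $\mathcal F_i=\{\vartheta:g(\vartheta)\le8\epsilon_i\}$ for $i\ge0$. The event $\bar g_t\le4\epsilon_0$ has probability at most $4C_0\epsilon_0$. Outside it, $\bar g_t\in(4\epsilon_i,8\epsilon_i]$ for some $i$ with $\epsilon_i<1/4$. On a mismatch, both parameters then lie in $\mathcal F_i$, and some action $b\in\Ss\cup S_t$ has $\rho_t(b)>2\epsilon_i$. Exchangeability gives
\[
\sum_{t=1}^Te_t\le4C_0\epsilon_0T+2\sum_{i:\,\epsilon_i<1/4}\Gamma_i,\qquad
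\Gamma_i=\sum_b\sum_{t=1}^T\Pp\big(b\in\Ss,\ \theta,\theta_t\in\mathcal F_i,\ \rho_t(b)>2\epsilon_i\big).
\]

\paragraph{Step 2: Summing over scales.}
Fix $i$, and take $\epsilon=\epsilon_i$ and $n=\lceil2\log(2dM4^i)/\epsilon^2\rceil$ in \eqref{eq:conc}--\eqref{eq:draw}. Then $n\le(2\ell+3i)/\epsilon^2$ and $\zeta(n)\le1/(M4^i)$, so $T\zeta(n)\le K\ell/\epsilon^2$.

If $\rho_t(b)>2\epsilon$, then $\nu_{1,t}<n$, or $\mathcal E^n_{1,t}(\theta_t)$ holds, or $\mathcal E^n_{1,t}(\theta)$ holds. Apply \eqref{eq:few}, \eqref{eq:draw} and \eqref{eq:conc} to these three cases. Using $\sum_b\Pp(b\in\Ss,\theta\in\mathcal F_i)\le Mp_1(\mathcal F_i)$ and $p_1(\mathcal F_i)\le8C_0\epsilon$, we obtain
\[
\Gamma_i\le Mp_1(\mathcal F_i)\Big(Kn+\frac{3K}{\epsilon^2}+T\zeta(n)\Big)\le\frac{8C_0MK\ell}{\epsilon_0}\,(6+3i)2^{-i}.
\]
Since $\sum_{i\ge0}(6+3i)2^{-i}=18$, we conclude that $\sum_{t\le T}e_t\le292\,C_0\sqrt{MK\ell T}$.

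\paragraph{Step 3: The two models.}
By a union bound, the margin condition holds if every difference $\mu_{\theta,j}(a)-\mu_{\theta,j}(b)$ with $a\ne b$ has a bounded density. Affine rescaling preserves this property.

In the categorical model there are at least two reward levels, and the probability vectors have independent Dirichlet priors with all parameters at least one. These priors have bounded densities on the simplex, and each mean is a nonconstant affine function of its vector. So each mean has a bounded density, and by independence so does each difference.

In the Gaussian model, the shared covariance $\Sigma$ is inverse-Wishart. Given $\Sigma$, each difference is normal with variance $v\Sigma_{jj}$ for a constant $v>0$. Its density is therefore at most $\E(2\pi v\Sigma_{jj})^{-1/2}$, which is finite because $1/\Sigma_{jj}$ has a Gamma law. Conditioning on bounded means and variances divides this bound by a positive probability.\qed

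\subsection{Proof of Proposition~\ref{prop:reclb}}

Write $\theta_{aj}$ for the mean of action $a$ in objective $j$. Fix $\theta_{12}\ne\theta_{22}$, $\theta_{21}=y\in[1/3,2/3]$ and $0<x\le1/(12\sqrt T)$. The two environments with $\theta_{11}=y\pm x$ have different Pareto sets.

Both values lie in $[1/4,3/4]$. The Bernoulli bound $\mathrm{kl}(p,p')\le(p-p')^2/(p'(1-p'))$ and the chain rule show that the divergence between the two laws of the history is at most $64Tx^2/3<1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. The error probabilities of any estimate in the two environments therefore sum to at least $1/2$. Integrating over $x$, $y$, $\theta_{12}$ and $\theta_{22}$ gives an error probability of at least $\frac12\cdot\frac13\cdot\frac1{12\sqrt T}$.\qed

\end{document}
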